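# The Number of Unscaled Sigmoid Units Needed for Uniform Approximation on the Whole Space

Claude

*Autonomous unpublished manuscript*

**Abstract**—*We count the hidden units which a three-layered network $\sum_k a_kh(x\cdot\omega_k-t_k)$, with unit vectors $\omega_k$, needs for uniform approximation on the whole space $\mathbf R^n$, $n\ge2$. Let $h$ be any symmetric sigmoid function. Neither smoothness of $h$ nor a bound on the coefficients or thresholds is assumed. We prove that at least $c\,\varepsilon^{-n/s}/\log(1/\varepsilon)$ units are needed to approximate within $\varepsilon$ the Hölder class of order $s$ supported in the unit ball. For $s<n/2$, this fails for some $h$ if $\mathbf R^n$ is replaced by a ball, and also if an arbitrarily small amount of scaling is allowed. Suppose further that the Fourier transform of $dh$ decays like $\exp(-c|r|^\alpha)$, $\alpha\ge1$, and satisfies an analyticity condition, and that $s<n(n-1+\alpha)/(2n-2)$. Then the number of units has the exact order $\varepsilon^{-(n-1+\alpha)/s}$ for $n\ge3$, and this order up to a factor $\sqrt{\log(1/\varepsilon)}$ for $n=2$. The exponent is $n/s$ for the logistic function and $(n+1)/s$ for the Gaussian distribution function.*

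**Keywords**—Three-layered neural network, Sigmoid function, Approximation without scaling, Uniform approximation, Metric entropy, Radon transform.

## 1. INTRODUCTION

Ito (1991) studied the networks
$$F(x)=\sum_{k=1}^N a_k\,h(x\cdot\omega_k-t_k),\qquad a_k,t_k\in\mathbf R,\quad \omega_k\in\mathbf S^{n-1},\tag{1.1}$$
under two policies: (a) the approximation is uniform on all of $\mathbf R^n$; and (b) the sigmoid function $h$ is not scaled. By inverting the Radon transform, he proved for a class of $h$ that every rapidly decreasing continuous function can be approximated. He remarked that policy (b) might cost additional units, but did not estimate their number. The density theory was continued by Ito (1992) and, with scaling, by van Nuland (2024). Rates on unbounded domains have been obtained in weighted norms by Neufeld and Schmocker (2024), and in $L^p$ with two hidden layers by Nguyen et al. (2026). This article is concerned with the number of units under Ito's two policies.

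On bounded domains much is known. For suitable sigmoid functions, $O(\varepsilon^{-n/s})$ units approximate a function of smoothness $s$ within $\varepsilon$ (Mhaskar, 1996; Petrushev, 1998). Li, Mao, and Xu (2026) attain this in $L^2$ with the unscaled hyperbolic tangent. Lower bounds with the same exponent require an additional hypothesis. DeVore, Howard, and Micchelli (1989) assume that the parameters depend continuously on the target, Maiorov and Meir (2000) treat special sigmoid functions, and Petrova and Wojtaszczyk (2022) restrict the size of the parameters. Some hypothesis is unavoidable, because Maiorov and Pinkus (1999) constructed an analytic sigmoid function whose networks are as efficient as sums of arbitrary ridge functions $g(x\cdot\omega)$. Thus the best lower bound valid for all sigmoid functions on a ball is the ridge function bound $\varepsilon^{-(n-1)/s}$ (Maiorov, 1999; Geuchen et al., 2024).

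We show that Ito's policies change this situation. Throughout, $n\ge2$ and $h$ is symmetric, that is, $h(t)+h(-t)=1$ at its points of continuity. All the sigmoid functions used by Ito (1991) have this property. The targets belong to the Hölder class of order $s$ supported in the unit ball.

In Section 3 we prove that, for **every** symmetric sigmoid function, networks (1.1) bounded by $B$ on $\mathbf R^n$ can resolve at accuracy $\varepsilon$ at most $(NB/\varepsilon)^{CN}$ such targets. Hence $c\,\varepsilon^{-n/s}/\log(1/\varepsilon)$ units are necessary. We also prove that more are necessary when the Fourier transform of $dh$ decays fast enough.

In Section 4 we treat the sigmoid functions which we call regular of order $\alpha\ge1$. For $n\ge3$ and $s<n(n-1+\alpha)/(2n-2)$, the number of units has the exact order $\varepsilon^{-(n-1+\alpha)/s}$. For $n=2$ our upper bound has an extra factor $\sqrt{\log(1/\varepsilon)}$. The logistic function has $\alpha=1$, so in this range it is within a logarithmic factor of the best symmetric sigmoid function. The Gaussian distribution function has $\alpha=2$, and it pays for one additional dimension. Section 5 shows that both policies are needed for the general lower bound, and both are needed for the additional dimension.

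Several earlier ideas are used. Lower bounds for translates of an arbitrary periodic function were obtained by Maiorov (2005), by counting signs of polynomials; see also Dũng and Huy (2020). Our thresholds range over the whole line, where a sigmoid function can store unlimited information, and the main task is to show that little of it can be retrieved. For this we use Lemma 2.3, a relative of Turán's lemma (see Nazarov, 1994). In one variable, the slow growth of the frequencies available to shifted Gaussians is expressed by the Bernstein inequality of Erdélyi (2006). The fact that a network has its spectrum on finitely many lines was exploited by Eldan and Shamir (2016). Our upper bound samples the Radon inversion formula at random, in the manner of Barron (1993), and removes the peaks of the error by an iteration like that of de Leeuw, Kahane, and Katznelson (1977).

## 2. PRELIMINARIES

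This section introduces the notation, quotes two theorems, and prepares five lemmas.

A sigmoid function is a nondecreasing function on $\mathbf R$ with limits $0$ at $-\infty$ and $1$ at $+\infty$; the step function is included. We fix a symmetric one, $h$. A *network* means a function (1.1). The supremum norm on the whole space is denoted by $\|\cdot\|$, and $\mu$ is the uniform probability measure on $\mathbf S^{n-1}$. We put $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$ and call the support of $\hat f$ the spectrum of $f$. The function $g$ is called the profile of $g(x\cdot\omega)$. Positive constants $c,C$ depend only on $n,s,h$ unless otherwise indicated, and may change from line to line.

Write $s=k+\gamma$ with an integer $k\ge0$ and $0<\gamma\le1$. The class $\mathcal F^s$ consists of the real $C^k$-functions on $\mathbf R^n$ which vanish outside the unit ball, whose derivatives of order at most $k$ are bounded by $1$, and whose derivatives of order $k$ are $\gamma$-Hölder with constant $1$. We denote by $N_h(s,\varepsilon)$ the least $N$ such that each $f\in\mathcal F^s$ has a network $F$ with $N$ units and $\|f-F\|\le\varepsilon$. It may be infinite.

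Set
$$W(r)=\int e^{-irt}\,dh(t),\qquad \rho(\lambda)=\sup_{|r|\ge\lambda}|W(r)|.$$
The function $W$ is real and even, and $W(0)=1$. We call $h$ *regular of order* $\alpha\ge1$ if it satisfies the following conditions:

R1. $|W(r)|\le Ce^{-c|r|^\alpha}$ for real $r$.

R2. $W$ has no real zero, and $1/W$ extends from $(0,\infty)$ to a holomorphic function on a sector $|\arg z|<\theta_0$, where $|1/W(z)|\le Ce^{C|z|^\alpha}$.

For the logistic function, $W(r)=\pi r/\sinh\pi r$. For $\frac12+\frac1\pi\arctan t$, $W(r)=e^{-|r|}$. Both are regular of order $1$. The Gaussian distribution function has $W(r)=e^{-r^2/2}$ and order $2$. The symmetric stable laws, with $W(r)=e^{-|r|^\alpha}$, give all orders between $1$ and $2$.

Finally, set
$$\beta=2-\frac2n,\qquad \ell(Z)=\begin{cases}1,&n\ge3,\\ \sqrt{\log(2+Z)},&n=2.\end{cases}$$

Besides standard Fourier analysis, we use the two theorems below.

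**THEOREM A** (Warren, 1968; Pollack & Roy, 1993). A family of $J$ real polynomials of degree at most $d\ge1$ in $k$ variables takes at most $(CdJ)^k$ sign vectors in $\{-,0,+\}^J$, where $C$ is absolute.

**THEOREM B** (Bennett, 1962). Let $Y_j$ be finitely many independent random variables with mean zero, $|Y_j|\le b$ and $\sum\mathbf EY_j^2\le v$. Then $\mathbf P(|\sum Y_j|>u)\le2(ev/(bu))^{u/b}$ for $u>0$.

Collect the units of a network which have parallel directions. By the symmetry of $h$, we can write, almost everywhere,
$$F(x)=\text{const}+\sum_j g_j(x\cdot\omega_j),\qquad g_j=h*\nu_j.\tag{2.1}$$
Here the $\omega_j$ are pairwise nonparallel, and the $\nu_j$ are finitely supported real measures with at most $N$ atoms in total.

**LEMMA 2.1.** If $\limsup_{|x|\to\infty}|F(x)|\le B$, then $|g_j|\le2B$ almost everywhere for each $j$.

*Proof.* Take $y\ne0$ orthogonal to $\omega_j$ and to no other $\omega_i$. As $R\to\infty$, each unit not parallel to $\omega_j$ has a limit at $t\omega_j+Ry$ which is independent of $t$. Hence $F(t\omega_j+Ry)\to g_j(t)+b$ for all but countably many $t$, with a constant $b$. Thus $|g_j+b|\le B$ almost everywhere. Since $g_j(-\infty)=0$, also $|b|\le B$. □

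If $u\in L^1(\mathbf R)$ and $\int u=0$, then $h*u$ belongs to $C_0(\mathbf R)$, and its derivative has the Fourier transform $W\hat u$. Moreover, by symmetry,
$$\int(h*\nu)\,u\,dt=-\int(h*u)\,d\nu.\tag{2.2}$$
For a finitely supported measure $\nu$ and $\delta>0$, define
$$|\nu|_\delta=\sup\Big\{\Big|\int w\,d\nu\Big|:\ \|w\|_1\le1,\ \operatorname{supp}\hat w\subset[-\delta,\delta]\Big\},$$
where $w$ is complex valued and is identified with its entire extension. Define also
$$A(\delta)=\inf\{\|k\|_1:\ \hat k(r)W(r)=ir\ \text{ for }|r|\le\delta\}.$$

**LEMMA 2.2.**

1. If $A(\delta)<\infty$ and $|h*\nu|\le B$ almost everywhere, then $|\nu|_\delta\le A(\delta)B$.
2. There is a $\delta_0\in(0,1]$, depending on $h$, with $A(\delta_0)<\infty$.
3. If $h$ is regular of order $\alpha$, then $A(\delta)\le Ce^{C\delta^\alpha}$ for $\delta\ge1$.

*Proof.* Let $k$ and $w$ be as in the definitions, and put $u=k*w$. Then $\int u=0$ and $h*u=w$, so item 1 follows from eqn (2.2).

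Since $W(0)=1$, the local form of Wiener's lemma shows that $1/W$ agrees near $0$ with the Fourier transform of an integrable function. So does $ir$, which proves item 2.

For item 3, take $\hat k(r)=ir\chi(r/\delta)/W(r)$, where $\chi$ is a fixed smooth cutoff equal to $1$ on $[-1,1]$. By R2 and Cauchy's estimate on discs of radius $c|r|$, the function $\hat k$ is Lipschitz with constant $Ce^{C\delta^\alpha}$. Now use $\|k\|_1\le C(\|\hat k\|_2+\|\hat k'\|_2)$. □

A bound on $|\nu|_\delta$ does not bound the masses of $\nu$, because atoms may be arbitrarily close together. It does bound the action of $\nu$ on holomorphic functions. The next two lemmas are proved in the Appendix.

**LEMMA 2.3.** There are absolute constants $c_0\in(0,1]$ and $C$ with the following property. Let $\nu$ have at most $m\ge1$ atoms, let $0<y\le c_0m/\delta$, and let $\Omega$ be the union of the closed discs of radius $y$ centred at the atoms. If $v$ is holomorphic near $\Omega$, then
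$$\Big|\int v\,d\nu\Big|\le\frac1\delta\Big(\frac{Cm}{\delta y}\Big)^m|\nu|_\delta\,\sup_\Omega|v|.\tag{2.3}$$

In particular, let $v$ be entire with $|v(z)|\le e^{R|\operatorname{Im}z|}$, where $R\ge\delta$. The choice $y=c_0m/R$ gives
$$\Big|\int v\,d\nu\Big|\le\delta^{-1}(CR/\delta)^m|\nu|_\delta.\tag{2.4}$$

**LEMMA 2.4.** For each $\delta>0$ there is a constant $K_0$ with the following property. Let $\nu$ have at most $N$ atoms, and let $\nu_I$ be its restriction to a compact interval $I$. If all atoms outside $I$ are at distance at least $K_0N$ from $I$, then $|\nu_I|_{\delta/2}\le2|\nu|_\delta$.

The last lemma measures the set on which ridge functions can pile up. It is a dual form of a maximal estimate for the Radon transform (cf. Oberlin & Stein, 1982).

**LEMMA 2.5.** Let $\gamma\ge0$ be measurable on $\mathbf R\times\mathbf S^{n-1}$. Suppose that each $\gamma(\cdot,\omega)$ is continuous, has integral at most $1$, and has spectrum in $[-2,2]$. Then $\Phi(x)=\int\gamma(x\cdot\omega,\omega)\,d\mu(\omega)$ satisfies
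$$|\{\Phi>a\}|\le Ca^{-n}\ell(1/a)^2,\qquad a>0.$$

*Proof.* Since $\gamma\le2/\pi$, we may suppose $a<1$. For a bounded measurable set $E\subset\{\Phi>a\}$, Fourier inversion gives
$$a|E|\le\int_E\Phi\le\frac1{2\pi}\int\!\!\int_{|r|\le2}|\hat1_E(r\omega)|\,dr\,d\mu(\omega).$$
The range $|r|\le a$ contributes at most $a|E|/\pi$. By the Schwarz inequality and Plancherel's theorem, the rest is at most $C|E|^{1/2}(\int_a^2r^{1-n}dr)^{1/2}$. Hence $|E|\le Ca^{-2}\int_a^2r^{1-n}dr$. □

## 3. THE LOWER BOUNDS

Theorem 3.1 is the first main theorem. It asks for approximation only on a ball, and elsewhere the network need only be bounded. Corollary 3.2 turns it into a bound for the number of units. Theorem 3.3 improves that bound when $W$ decays quickly.

**THEOREM 3.1.** Let $h$ be any symmetric sigmoid function, and let $s>0$, $0<\varepsilon\le1/2$, $B\ge1$ and $N\ge1$. Let $K\subset\mathcal F^s$ be a set whose distinct elements are at uniform distance greater than $8\varepsilon$. Suppose that each $f\in K$ has a network $F$ with $N$ units such that
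$$|f(x)-F(x)|\le\varepsilon\quad\text{for }|x|\le2,\qquad \|F\|\le B.$$
Then $K$ has at most $(NB/\varepsilon)^{CN}$ elements.

*Proof.* Put $Q=NB/\varepsilon\ge2$.

*Step 1: smoothing.* Fix a nonnegative radial Schwartz function $\varphi$ with integral $1$ and spectrum in the unit ball, and put $\varphi_R(x)=R^n\varphi(Rx)$. Take $R=Q^C\ge1/c_0$ so large that $(B+1)\int_{|x|>1}\varphi_R\le\varepsilon/2$, and $\|f-f*\varphi_R\|\le\varepsilon/2$ for all $f\in\mathcal F^s$. Then
$$|f-F*\varphi_R|\le2\varepsilon\quad\text{on the unit ball}.\tag{3.1}$$
Let $\psi$ be the one-dimensional marginal of $\varphi_R$, and put $h_R=h*\psi$. The derivative $h_R'$ is a probability density with spectrum in $[-R,R]$. Hence $h_R$ is entire and $|h_R'(z)|\le Re^{R|\operatorname{Im}z|}$.

Convolution with $\varphi_R$ replaces each profile $g_j$ in eqn (2.1) by $g_j*\psi=h_R*\nu_j$. By Lemma 2.1, this has Lipschitz constant at most $CBR$. We may therefore replace each $\omega_j$ by a point $\omega_j'$ of a fixed set of at most $Q^C$ unit vectors, with total error at most $\varepsilon/4$ on the unit ball. Up to this error, $F*\varphi_R(x)$ equals
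$$\text{const}+\sum_j\int v_{x\cdot\omega_j'}\,d\nu_j,\qquad v_t(z)=h_R(t-z)-h_R(-z),\quad|t|\le1.\tag{3.2}$$

*Step 2: clusters.* Take $K_0$ from Lemma 2.4 with $\delta=\delta_0$. Cut each $\nu_j$ at every gap of length at least $K_0N$ between consecutive atoms, and call the pieces clusters. A cluster $\nu$ has diameter at most $K_0N^2$. By Lemmas 2.1, 2.2 and 2.4, it satisfies $|\nu|_{\delta_0/2}\le CB$.

Let $m$ be the number of atoms of $\nu$, and $p$ the integer part of its leftmost atom. Put $L=K_0N^2+2$ and
$$\Omega_p=\{z:\ |z-p|\le L,\ |\operatorname{Im}z|\le1/R\}.$$
Lemma 2.3 with $y=1/R$ gives, for every entire $v$,
$$\Big|\int v\,d\nu\Big|\le Q^{C_1m}\sup_{\Omega_p}|v|.\tag{3.3}$$
It is essential that the exponent involves $m$ and not $N$.

*Step 3: few positions matter.* Put $b_p=\sup\{|h_R'(t-z)|:|t|\le1,\ z\in\Omega_p\}$. We claim that
$$\sum_{p\in\mathbf Z}b_p\le CLR.\tag{3.4}$$
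Fix $k$ with $\hat k\in C_c^\infty(\mathbf R)$ equal to $1$ on $[-1,1]$. Then
$$h_R'(z)=\int h_R'(t)\,Rk(R(z-t))\,dt,$$
and $|k(z)|\le C(1+|\operatorname{Re}z|)^{-2}$ for $|\operatorname{Im}z|\le1$. Taking the suprema and summing under the integral proves eqn (3.4), because $\|h_R'\|_1=1$.

We have $|v_t|\le b_p$ on $\Omega_p$. Discard from eqn (3.2) every cluster with $Q^{C_1m}b_p\le\varepsilon/(4N)$. By eqn (3.3), the total error is at most $\varepsilon/4$. By eqn (3.4), a remaining cluster with $m$ atoms has its $p$ in a set of at most $Q^{Cm}$ integers, and this set does not depend on $F$.

Call the list of triples $(m,p,\omega_j')$ of the remaining clusters the *type* of $F$. There are $2^N$ sequences of positive integers with sum at most $N$. Hence there are at most $Q^{CN}$ types.

*Step 4: reduction to polynomials.* On the disc $|z-p|\le2L$ we have $|v_t|\le Re^{2RL}$. Thus the Taylor polynomial of $v_t$ of degree $d$ about $p$ differs from $v_t$ on $\Omega_p$ by at most $Re^{2RL}2^{-d}$. Choose $d\le Q^C$ with
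$$Q^{C_1N}Re^{2RL}2^{-d}\le\varepsilon/(4N),$$
and substitute these polynomials for $v_t$ in the remaining clusters. By eqn (3.3), the total error is again at most $\varepsilon/4$. Together with eqn (3.1), this gives
$$|f(x)-P_x(\theta)|\le3\varepsilon,\qquad|x|\le1.\tag{3.5}$$
Here $\theta\in\mathbf R^{2N+1}$ lists the constant in eqn (3.2) and the masses and positions of the remaining atoms. The function $P_x$ is a real polynomial of degree at most $d+1$ which depends only on $x$ and the type.

*Step 5: counting.* Choose a set $X$ of at most $Q^C$ points in the unit ball such that $\|f-\tilde f\|\le\max_X|f-\tilde f|+\varepsilon$ for all $f,\tilde f\in\mathcal F^s$. Assign to $f\in K$ the type of its network and the signs of
$$P_x(\theta)-l\varepsilon,\qquad x\in X,\quad l\in\mathbf Z,\quad|l|\le3/\varepsilon.$$
Two elements of $K$ differ by more than $7\varepsilon$ at some $x\in X$. If they have the same type, their values $P_x(\theta)$ lie in $[-3,3]$ and differ by more than $\varepsilon$, by eqn (3.5). Hence the assignment is one-to-one. By Theorem A, each type admits at most $Q^{CN}$ sign vectors. □

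Fix a nonzero real $\psi_0\in C_c^\infty((0,1)^n)$. There is a $c_1>0$ such that, for every positive integer $\Lambda$ and all signs $\sigma_k$, the function
$$f(x)=c_1\Lambda^{-s}\sum_{k\in\{0,\dots,\Lambda-1\}^n}\sigma_k\,\psi_0(n\Lambda x-k)\tag{3.6}$$
belongs to $\mathcal F^s$.

**COROLLARY 3.2.** For every symmetric sigmoid function, every $s>0$ and all small $\varepsilon$,
$$N_h(s,\varepsilon)\ge\frac{c\,\varepsilon^{-n/s}}{\log(1/\varepsilon)}.$$

*Proof.* For a suitable $\Lambda$ of the order $\varepsilon^{-1/s}$, the functions (3.6) are at mutual distance greater than $8\varepsilon$. If $N$ units suffice, Theorem 3.1 with $B=2$ gives $\Lambda^n\le CN\log(2N/\varepsilon)$. Either $N\ge\Lambda^n$, or the logarithm is at most $C\log(1/\varepsilon)$. □

*Remark 3.1.* The same proof gives the same bound for approximation on the ball $|x|\le2$ alone, provided that the networks are bounded on $\mathbf R^n$ by a fixed power of $1/\varepsilon$. The constant then depends on that power.

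**THEOREM 3.3.** Let $s>0$ and let $\varepsilon$ be small.

1. For every symmetric sigmoid function,
$$N_h(s,\varepsilon)\ge c\,\varepsilon^{-(n-1)/s}\ \frac{\varepsilon^{-1/s}+\log\big(1/\rho(c\varepsilon^{-1/s})\big)}{\log(1/\varepsilon)}.$$
2. If $h$ is regular of order $\alpha$, then $N_h(s,\varepsilon)\ge c\,\varepsilon^{-(n-1+\alpha)/s}$.

*Proof.* Let $\Lambda$ be the largest power of $2$ with $\varepsilon\le c_2\Lambda^{-s}$, where $c_2$ is a small constant to be fixed. In eqn (3.6), take products of the Rudin–Shapiro signs (Rudin, 1959). They satisfy $|\sum_k\sigma_ke^{ik\cdot\xi}|\le(2\Lambda)^{n/2}$ for all $\xi$. Then
$$\|f\|_2=c\Lambda^{-s},\qquad|\hat f(\xi)|^2\le C\Lambda^{-n}\|f\|_2^2\,\big|\hat\psi_0(\xi/(n\Lambda))\big|^2.$$
Hence there are constants $0<a<1<b$ with the following property. After any set of volume at most $a\Lambda^n$ is removed from the shell $2a\Lambda\le|\xi|\le b\Lambda/2$, what remains carries at least half of $\int|\hat f|^2$.

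Let $F$ be a network with $N$ units and $\|f-F\|\le\varepsilon$, written as in eqn (2.1). Since $f$ has compact support, Lemma 2.1 gives $|g_j|\le2\varepsilon$. We shall prove that, for every integer $m\ge1$ and every $\delta\le\Lambda$ with $A(\delta)<\infty$,
$$N\ge\min\{c\Lambda^{n-1}m,\ 1/\Theta\},\qquad\Theta=\delta^{-1}(C\Lambda/\delta)^mA(\delta)\rho(a\Lambda).\tag{3.7}$$

Suppose the contrary. Call the line $\mathbf R\omega_j$ *rich* if $\nu_j$ has more than $m$ atoms. There are at most $c\Lambda^{n-1}$ rich lines. Let $E$ be the set of points of the shell at distance at least $3$ from all of them. If $c$ is small, $E$ carries at least half of $\int|\hat f|^2$.

Convolve the indicator function of the $1$-neighbourhood of $E$ with a fixed even smooth probability density supported in the unit ball. The resulting function $\chi\ge0$ equals $1$ on $E$ and vanishes on the rich lines. It is supported in $a\Lambda\le|\xi|\le b\Lambda$, and its derivatives of order at most $n$ are bounded by $C$. Define a real Schwartz function $u$ by $\hat u=\chi\hat f$. Since $f$ is supported in the unit ball,
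$$\int fu\ge\tfrac12\|f\|_2^2,\qquad\|u\|_1\le C\sum_{|k|\le n}\|\partial^k\hat u\|_2\le C\|f\|_2.\tag{3.8}$$

Let $u_j$ be the Radon transform of $u$ in the direction $\omega_j$, so that $\hat u_j(r)=\hat u(r\omega_j)$. Since $\int u=0$, eqn (2.2) gives
$$\int Fu=-\sum_j\int(h*u_j)\,d\nu_j.$$
For a rich line, $u_j=0$. For any other line, $h*u_j$ has the Fourier transform $W\hat u_j/(ir)$, whence
$$|h*u_j(z)|\le C\rho(a\Lambda)\|u\|_1e^{b\Lambda|\operatorname{Im}z|}.$$
By eqn (2.4) and Lemma 2.2, its term is at most $C\varepsilon\Theta\|u\|_1$ in absolute value. As $N\Theta\le1$, we obtain
$$\int fu\le\varepsilon\|u\|_1+\Big|\int Fu\Big|\le C\varepsilon\|u\|_1.$$
By eqn (3.8), $\Lambda^{-s}\le C\varepsilon$. This is a contradiction if $c_2$ is small, so eqn (3.7) holds.

For item 2, take $\delta=\theta\Lambda$ and $m=\lfloor\theta'\Lambda^\alpha\rfloor$. By R1 and Lemma 2.2,
$$\Theta\le C\exp\big\{\big(\theta'\log(C/\theta)+C\theta^\alpha-ca^\alpha\big)\Lambda^\alpha\big\}.$$
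Choosing first $\theta$ and then $\theta'$ small, we get $\Theta\le Ce^{-c\Lambda^\alpha}$. Hence $N\ge c\Lambda^{n-1+\alpha}$.

For item 1, put $q=\log(1/\rho(a\Lambda))$ and $\delta=\delta_0$. If $q<\Lambda$, Corollary 3.2 suffices. If $\Lambda\le q<\infty$, take $m=\lfloor q/(4\log\Lambda)\rfloor$. Then $1/\Theta\ge ce^{q/2}\ge q^n$ for large $\Lambda$, and eqn (3.7) gives $N\ge c\Lambda^{n-1}q/\log\Lambda$. If $q=\infty$, then $\Theta=0$ for all $m$, and no finite $N$ is possible. □

## 4. APPROXIMATION WITH THE OPTIMAL NUMBER OF UNITS

We now prove the second main theorem, Theorem 4.3. Proposition 4.1 approximates a function of bounded spectrum by ridge functions whose errors do not pile up anywhere in $\mathbf R^n$. Lemma 4.2 converts a localized profile into unscaled units. The profiles supplied by the proposition need not be localized, and we repair this by averaging over dilations.

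**PROPOSITION 4.1.** Let $f\in L^2(\mathbf R^n)$ be real and continuous, with spectrum in $|\xi|\le\lambda$. Let $\eta>0$ and $Z=\lambda^{n/2}\|f\|_2/\eta$. Then there is a sum $F$ of at most $CZ^\beta\ell(Z)$ ridge functions, with profiles in $C_0(\mathbf R)$ bounded by $\eta$, such that $\|f-F\|\le\eta$.

*Proof.* It suffices to obtain the error $C\eta$. Since $\|f\|\le C\lambda^{n/2}\|f\|_2$, we can take $F=0$ if $Z\le1$. Suppose $Z>1$, and put $\theta=2^{-n/2-2}$.

We first find a sum $F$ of $M\le CZ^\beta\ell(Z)$ ridge functions, with spectrum in $|\xi|\le\lambda$ and with profiles as stated, such that
$$\int\big(|f-F|-\eta\big)_+^2\,dx\le\theta^2\|f\|_2^2.\tag{4.1}$$
By dilation we may suppose $\lambda=1$. Fourier inversion in polar coordinates gives the Radon inversion formula
$$f(x)=\int G(x\cdot\omega,\omega)\,d\mu(\omega),\qquad G(t,\omega)=c_n\int_{-1}^1\hat f(r\omega)|r|^{n-1}e^{irt}\,dr.$$
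The function $G$ is real, and by Plancherel's theorem
$$V^2:=\int\|G(\cdot,\omega)\|_2^2\,d\mu(\omega)\le C\|f\|_2^2.$$
Choose $\omega$ at random with the density $p(\omega)=\frac12\big(1+\|G(\cdot,\omega)\|_2^2/V^2\big)$, and put $X(x)=G(x\cdot\omega,\omega)/p(\omega)$. Then $\mathbf EX(x)=f(x)$. The profile of $X$ has $L^2$-norm at most $V$ and spectrum in $[-1,1]$. Hence it belongs to $C_0(\mathbf R)$ and is bounded by $V$. Moreover, $\mathbf EX(x)^2=2V^2\Phi(x)$, where $\Phi$ is as in Lemma 2.5 with $\gamma=G^2/(2V^2p)$.

Let $F$ be the average of $M=\lceil C_0Z^\beta\ell(Z)\rceil$ independent copies of $X$. For large $C_0$ we have $2V/M\le\eta/(n+1)$, because $\beta\ge1$. The variance $v(x)$ of $F(x)$ satisfies
$$v(x)\le\eta^2\Phi(x)/a,\qquad a=cM/Z^2.$$
For $u\ge\eta$, Theorem B with $b=u/(n+1)$ gives
$$\mathbf P\big(|f(x)-F(x)|>u\big)\le C\big(v(x)/u^2\big)^{n+1}.$$
Integrating in $u$, and also using the variance itself as a bound, we get
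$$\mathbf E\big(|f(x)-F(x)|-\eta\big)_+^2\le C\eta^2\min\{\Phi(x)/a,\ (\Phi(x)/a)^{n+1}\}.$$
Integrate over the sets $\{2^ka<\Phi\le2^{k+1}a\}$, $k\in\mathbf Z$, and apply Lemma 2.5. The series converges because $1<n<n+1$, and its sum is at most $C\eta^2a^{-n}\ell(1/a)^2$. Since $1/a\le CZ^{2/n}/(C_0\ell(Z))$, this is at most $\theta^2\eta^2Z^2$ for large $C_0$. Hence some realization satisfies eqn (4.1).

Return to general $\lambda$. Put $q=f-F$ and $q^*=\operatorname{sign}(q)(|q|-\eta)_+$. Fix a radial Schwartz function $\varphi$ with $0\le\hat\varphi\le1$, where $\hat\varphi=1$ for $|\xi|\le3/2$ and $\hat\varphi=0$ for $|\xi|\ge2$. With $\varphi_\lambda=\lambda^n\varphi(\lambda\,\cdot)$ we have $q=\varphi_\lambda*q$. Thus $f_1=\varphi_\lambda*q^*$ satisfies
$$\|f-F-f_1\|\le\|\varphi\|_1\eta,\qquad\|f_1\|_2\le\theta\|f\|_2,$$
and has spectrum in $|\xi|\le2\lambda$.

Repeat the construction with $(f_1,2\lambda,\eta/2)$ in place of $(f,\lambda,\eta)$. The new value of $Z$ is at most $Z/2$, so the process stops after finitely many steps. Both the errors and the numbers of ridge functions are bounded by geometric series, which proves the proposition. □

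For each integer $m\ge2$, take an even smooth function $\chi_m$ which equals $1$ for $1/2\le|r|\le2$, is supported in $1/4\le|r|\le4$, and satisfies
$$\|\chi_m^{(k)}\|\le(Cm)^k\quad(k\le m),\qquad\|\chi_m^{(k)}\|\le C_k\quad(k\ge0).$$
It is obtained by convolving a fixed cutoff with $m$ uniform distributions on $[-1/(16m),1/(16m)]$ (cf. Hörmander, 1983, Chapter 1).

Let $S$ denote the Fourier multiplier $\chi_m(|\xi|/\lambda)$, on $\mathbf R^n$ or on $\mathbf R$. The $L^1$-norm of its kernel is bounded independently of $m$ and $\lambda$. It maps $g(x\cdot\omega)$ to $(Sg)(x\cdot\omega)$.

**LEMMA 4.2.** Let $h$ be regular of order $\alpha$, and let $\lambda>0$, $m\ge2$ and $P\ge\max\{8\lambda,1\}$. Let $g_0$ be a real continuous function with $|g_0|\le1$ which vanishes for $|t|>m/\lambda$. Then a linear combination of at most $CmP/\lambda$ shifts of $h$ approximates $Sg_0$ uniformly on $\mathbf R$ within
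$$Cm^2e^{C\lambda^\alpha}\big(e^{-m}+e^{-cP^\alpha}\big).\tag{4.2}$$

*Proof.* Define a real Schwartz function $u$ by
$$\hat u(r)=\frac{ir}{W(r)}\,\chi_m(r/\lambda)\,\hat g_0(r).$$
Then $h*u=Sg_0$. We have $|\hat g_0^{(k)}|\le2(m/\lambda)^{k+1}$. By R2 and Cauchy's estimate, the $k$th derivative of $r/W(r)$ is at most $C\lambda e^{C\lambda^\alpha}k!\,(C/\lambda)^k$ on the support of $\hat u$. Leibniz's rule gives
$$\|\hat u^{(k)}\|\le U(C_1m/\lambda)^k\quad(0\le k\le m),\qquad U=Cme^{C\lambda^\alpha}.$$
Consequently,
$$|u(t)|\le C\lambda U\Big(\frac{C_1m}{\lambda|t|}\Big)^m.\tag{4.3}$$

Put $\Delta=2\pi/P$ and $g^\sharp(t)=\Delta\sum_{k\in\mathbf Z}u(k\Delta)h(t-k\Delta)$. By Poisson's formula, the derivative of $g^\sharp-Sg_0$ has the Fourier transform
$$W(r)\sum_{j\ne0}\hat u(r+jP).$$
The terms do not overlap, and they vanish for $|r|<P/2$. Dividing by $ir$ gives an integrable function. Its inverse transform equals $g^\sharp-Sg_0$, since both have the same derivative and vanish at $-\infty$. By R1,
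$$\|g^\sharp-Sg_0\|\le CUe^{-cP^\alpha}.$$
Finally, delete the terms with $|k\Delta|>eC_1m/\lambda$. By eqn (4.3), the error is at most $CmUe^{-m}$. At most $CmP/\lambda$ terms remain. □

**THEOREM 4.3.** Let $h$ be regular of order $\alpha\ge1$, and let $0<s<n(n-1+\alpha)/(2n-2)$. Then, for all small $\varepsilon$,
$$c\,\varepsilon^{-(n-1+\alpha)/s}\le N_h(s,\varepsilon)\le C\,\varepsilon^{-(n-1+\alpha)/s}\,\ell(1/\varepsilon).$$

*Proof.* The lower bound is contained in Theorem 3.3. For the upper bound it suffices to obtain the error $C\varepsilon$. The hypothesis says that $\beta s<n-1+\alpha$. Fix $\kappa>0$ with
$$4\kappa<\min\{1,\ n-1+\alpha-\beta s\},$$
and put $\Lambda=\varepsilon^{-1/s}$.

*Step 1: decomposition.* Using a smooth radial dyadic partition of unity, write $f\in\mathcal F^s$ as $\sum_{\lambda\in2^{\mathbf Z}}f_\lambda$, where $f_\lambda$ has spectrum in $\lambda/2\le|\xi|\le2\lambda$. The convolution kernels are dilates of a Schwartz function whose moments all vanish, and $f$ is supported in the unit ball. Hence
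$$\|f_\lambda\|\le C\min\{\lambda^n,\lambda^{-s}\},\qquad\|f_\lambda\|_2\le C\min\{\lambda^{n/2},\lambda^{-s}\},$$
and, for every $J$,
$$|f_\lambda(x)|\le C_J\lambda^n(\lambda|x|)^{-J},\qquad|x|\ge2.\tag{4.4}$$
With error $C\varepsilon$, we keep only the terms with $\varepsilon\le\lambda\le\Lambda$. For each of them, put $\lambda_+=\max\{\lambda,1\}$ and
$$D=(\Lambda/\lambda)^\kappa,\quad\eta=\varepsilon/D,\quad Y=8D\lambda_+,\quad m=\lceil C_2D\lambda_+^\alpha\rceil,\quad P=C_2D\lambda_+,$$
where $C_2\ge64$ is a large constant. Then $\sum_\lambda\eta\le C\varepsilon$, $Y\ge\Lambda^\kappa$ and $m\ge8Y$.

Proposition 4.1 gives a sum $F_\lambda$ of $M_\lambda$ ridge functions with $\|f_\lambda-F_\lambda\|\le\eta$, where
$$M_\lambda\le C\ell(1/\varepsilon)D^\beta\times\begin{cases}\lambda^{n-1}(\Lambda/\lambda)^{\beta s},&\lambda\ge1,\\ \lambda^{2n-2}\Lambda^{\beta s},&\lambda<1.\end{cases}\tag{4.5}$$
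Both $M_\lambda$ and $1/\eta$ are at most $\Lambda^C$.

*Step 2: localization.* Fix a real even Schwartz function $k$ with $\hat k=1$ on $[-1,1]$ and $\hat k=0$ outside $[-2,2]$. For a bounded continuous function $g$ on $\mathbf R^n$ or $\mathbf R$, define
$$Tg(x)=\int g\big((1+u/Y)x\big)\,k(u)\,du.$$
This operator has norm at most $\|k\|_1$, and it acts on a ridge function through its profile. It multiplies $e^{ix\cdot\xi}$ by $\hat k(x\cdot\xi/Y)$. We need two consequences.

First, let a bounded profile $g$ have spectrum in $|r|\ge\lambda/4$. Then $u\mapsto g(t+ut/Y)$ has spectrum in $|r|\ge\lambda|t|/(4Y)$. Hence
$$Tg(t)=0\qquad\text{for }|t|>8Y/\lambda.\tag{4.6}$$

Second, $Tf_\lambda(x)=f_\lambda(x)$ for $|x|\le Y/(2\lambda)$. For larger $|x|$ and $|u|\le Y/2$, we have $|(1+u/Y)x|\ge Y/(4\lambda)\ge2$. Thus eqn (4.4) and the decay of $k$ give
$$\|Tf_\lambda-f_\lambda\|\le C_J\Lambda^nY^{-J}\le\eta,$$
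provided that $J$ is large and $\varepsilon$ is small.

Since $Sf_\lambda=f_\lambda$, we have
$$f_\lambda-STSF_\lambda=S(f_\lambda-Tf_\lambda)+STS(f_\lambda-F_\lambda),$$
and the norm of this function is at most $C\eta$. By eqn (4.6), each of the $M_\lambda$ profiles of $STSF_\lambda$ has the form $Sg_0$, where $|g_0|\le C\eta$ and $g_0(t)=0$ for $|t|>m/\lambda$.

*Step 3: conversion into units.* Apply Lemma 4.2 to each profile. We have $P^\alpha\ge m/2$ and $\lambda^\alpha\le m/C_2$. For large $C_2$, the quantity (4.2) is therefore at most $Ce^{-cm}$. As $m\ge\Lambda^\kappa$ and $M_\lambda\le\Lambda^C$, the errors of all the profiles add up to at most $C\eta$.

Each profile uses at most $CD^2\lambda_+^{\alpha+1}/\lambda$ units. By eqn (4.5) and $\beta\le2$, the total number of units is at most
$$C\ell(1/\varepsilon)\Big\{\sum_{1\le\lambda\le\Lambda}\lambda^{n-1+\alpha}(\Lambda/\lambda)^{\beta s+4\kappa}+\Lambda^{\beta s+4\kappa}\sum_{\lambda<1}\lambda^{2n-3-4\kappa}\Big\}.$$
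By the choice of $\kappa$, the expression in braces is at most $C\Lambda^{n-1+\alpha}$. □

*Remark 4.1.* Some restriction on $s$ is necessary. By Lemma 2.1, a network within $\varepsilon$ of a compactly supported function has essential oscillation at most $4N\varepsilon$. Hence $N_h(s,\varepsilon)\ge c/\varepsilon$, and the upper bound is false for $s>n-1+\alpha$. For $n=2$, the range in the theorem is therefore best possible apart from its endpoint.

*Remark 4.2.* The upper bound extends to rapidly decreasing targets. Let $f(x)=\sum_z(1+|z|)^{-J}f_z(x-z)$, where $z$ runs through a lattice and $f_z\in\mathcal F^s$. Approximate the $z$th term within $c\varepsilon(1+|z|)^{-n-1}$, omitting it if it is already that small. If $J$ is large enough, the numbers of units add up to the same order as in the theorem.

## 5. OTHER EXAMPLES

The two examples below show what happens when one policy is relaxed. In the first, the Gaussian distribution function loses its additional dimension. In the second, Corollary 3.2 fails.

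*Example 5.1.* Let $h$ be the Gaussian distribution function and let $0<s<n^2/(2n-2)$. Under both policies, $c\,\varepsilon^{-(n+1)/s}$ units are necessary. However, $C\varepsilon^{-n/s}\ell(1/\varepsilon)$ units suffice on $\mathbf R^n$ with scaling. They also suffice on a fixed ball without scaling, with $C$ depending on the ball.

To see this, repeat the proof of Theorem 4.3, choosing $\kappa$ and $m$ as for $\alpha=1$. Only Step 3 changes.

Suppose that scaling is allowed. For $\lambda\ge1$ and a profile $g$, apply Lemma 4.2 to $g(t/\sqrt\lambda)$, with $\sqrt\lambda$ in place of $\lambda$ and with $P=C_2D\sqrt\lambda$. The quantity (4.2) is again at most $Ce^{-cm}$, and only $CD^2\lambda$ units are used. For $\lambda<1$ nothing changes.

Suppose instead that we work on the ball $|x|\le r_0$. A profile $g$ is bounded by $C\eta$ and has spectrum in $[-4\lambda,4\lambda]$. Hence $|g'(z)e^{z^2/2}|\le C\eta e^{C\lambda}$ for $|z|\le2r_0$. The Taylor polynomial of this function of degree $m-1$ thus has error at most $C\eta e^{-cm}$ on $[-r_0,r_0]$. Multiplying by $e^{-t^2/2}$ and integrating, we approximate $g$ to this accuracy by a combination of $1,h,h',\dots,h^{(m-1)}$. On $[-r_0,r_0]$, such a combination is a uniform limit of combinations of $m+1$ shifts of $h$: use finite differences, and one distant shift for the constant.

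In both cases the count is at most that for $\alpha=1$. □

*Example 5.2.* There is a strictly increasing symmetric $C^\infty$ sigmoid function with the following property. For $0<s<n/2$, every $f\in\mathcal F^s$ can be approximated within $\varepsilon$ by $C\varepsilon^{-(n-1)/s}\ell(1/\varepsilon)$ units in each of these two senses:

1. on any fixed ball, without scaling;
2. on $\mathbf R^n$, with weight vectors of lengths in $[1,1+\tau]$, for any prescribed $\tau>0$.

The first is the phenomenon of Maiorov and Pinkus (1999). We adapt their idea of storing a dense sequence of functions in the tail of $h$.

Since $\beta s<n-1$, eqn (4.5) with a small $\kappa$ gives $\sum M_\lambda\le C\Lambda^{n-1}\ell(1/\varepsilon)$. It is therefore enough to construct $h$ so that four units approximate any profile in $C_0(\mathbf R)$ arbitrarily well, in either sense.

Put $\mathcal Lu(t)=u(t)-u(t+1)-u(t+2)+u(t+3)$. Its symbol $(1-e^{ir})(1-e^{2ir})$ has isolated zeros. Hence no nonzero finite measure annihilates $\mathcal L(C_c^\infty)$, and this space is dense in $C_0(\mathbf R)$.

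Let $\vartheta$ be smooth and nondecreasing, with $\vartheta'$ compactly supported and equal to $1$ near $0$. For large $R$, adding $\|u'\|R\,\vartheta(t/R)$ to $u\in C_c^\infty$ makes it nondecreasing, and changes $\mathcal Lu$ by $O(1/R)$. Hence there are smooth nondecreasing functions $u_j$, with compactly supported derivatives, such that $\{\mathcal Lu_j\}$ is dense in $C_0(\mathbf R)$.

For $b>0$, put
$$\mathcal L_bu(t)=u(b+t)-u(b+t+1+t/b)-u(b+t+2+t/b)+u(b+t+3+2t/b).$$
Let $u$ be continuous with finite limits at $\pm\infty$. As $b\to\infty$, we have, uniformly on $\mathbf R$,
$$\mathcal L_bu\to0,\qquad\mathcal L_b[u(\cdot+b)]\to0,\qquad\mathcal L_b[u(\cdot-b)]\to\mathcal Lu.\tag{5.1}$$
These follow on taking $y=b+t$, $y=2b+t$ and $y=t$, respectively, because $u(ay+d)\to u(y+d)$ uniformly in $y$ as $a\to1$, for each fixed $d$.

Now define
$$h_0(t)=\tanh t+\sum_{j\ge1}d_j\{u_j(t-b_j)-u_j(-t-b_j)\}.$$
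Starting from $d_0=1$, choose $0<d_j\le d_{j-1}$ with $d_j\|u_j\|_{C^j}\le4^{-j}d_{j-1}$. Then choose the $b_j\ge j$ successively. By eqn (5.1), we can take $b_j$ so large that the $j$th partial sum $h_j$ satisfies
$$\|d_j^{-1}\mathcal L_{b_j}h_j-\mathcal Lu_j\|\le1/j,\qquad\sup_{|t|\le j}|d_j^{-1}\mathcal Lh_j(b_j+t)-\mathcal Lu_j(t)|\le1/j.$$
For the second inequality, note that all terms except $d_ju_j(\cdot-b_j)$ are nearly constant near $b_j$. Replacing $h_j$ by $h_0$ changes these quantities by $O(4^{-j})$.

The function $h_0$ is smooth, odd, bounded and strictly increasing. Both operators annihilate constants, and the slopes in $\mathcal L_{b_j}$ lie in $[1,1+2/j]$. Hence $h=\frac12+h_0/(2h_0(\infty))$ has the required properties. □

## 6. SUMMARY

1. Networks with a symmetric sigmoid function are studied for $n\ge2$ under Ito's two policies. The coefficients and thresholds are unrestricted.
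2. For every such sigmoid function, an entropy bound holds (Theorem 3.1), and $c\,\varepsilon^{-n/s}/\log(1/\varepsilon)$ units are necessary for $\mathcal F^s$ (Corollary 3.2).
3. Sufficiently fast decay of the Fourier transform of $dh$ forces more units (Theorem 3.3).
4. If $h$ is regular of order $\alpha$, $n\ge3$ and $s<n(n-1+\alpha)/(2n-2)$, the exact order is $\varepsilon^{-(n-1+\alpha)/s}$. For $n=2$ the two bounds differ by $\sqrt{\log(1/\varepsilon)}$ (Theorem 4.3).
5. Neither policy can be omitted from these lower bounds (Examples 5.1 and 5.2).
6. We have not decided whether the logarithm in Corollary 3.2, or the logarithmic factor for $n=2$, can be removed.

## APPENDIX

Here we prove Lemmas 2.3 and 2.4. Write $\operatorname{sinc}z=(\sin z)/z$.

*Proof of Lemma 2.3.* By dilation we may suppose $\delta=4$. The entire function
$$b(z)=\int_0^z\operatorname{sinc}^2\zeta\,d\zeta$$
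has exponential type $2$, and both $b$ and $b'$ are bounded for $|\operatorname{Im}z|\le1$. On the real line $b$ is odd and strictly increasing, and $b'(0)=1$. Hence there is a $c_0\in(0,1]$ such that
$$|b(z)|\ge c_0\min\{|z|,1\}\qquad\text{for }|\operatorname{Im}z|\le c_0.$$

Let $t_k$ be the atoms of $\nu$, and put $\Pi(z)=\prod_kb((z-t_k)/m)$. This function has exponential type at most $2$, and $|\Pi'(z)|\le C^m$ for $|\operatorname{Im}z|\le y$. Every point of $\partial\Omega$ is at distance at least $y$ from all the atoms. Therefore $|\Pi|\ge(c_0y/m)^m$ on $\partial\Omega$.

Imitating Hermite's interpolation formula, define
$$w(t)=\frac1{2\pi i}\int_{\partial\Omega}\frac{v(z)}{\Pi(z)}\,\frac{\Pi(z)-\Pi(t)}{z-t}\,\operatorname{sinc}^2(z-t)\,dz.\tag{A.1}$$
Then $w$ is entire, of exponential type at most $4$. Since $\Pi(t_k)=0$, Cauchy's formula gives $w(t_k)=v(t_k)$.

For real $t$, the difference quotient in eqn (A.1) is at most $C^m$. Also $\int|\operatorname{sinc}(z-t)|^2dt\le Ce^{2y}\le C^m$, and the length of $\partial\Omega$ is at most $2\pi ym\le C^m$. Hence
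$$\|w\|_1\le(Cm/y)^m\sup_\Omega|v|.$$
By the Paley–Wiener theorem, the spectrum of $w$ lies in $[-4,4]$. Since $\int v\,d\nu=\int w\,d\nu$, eqn (2.3) follows. □

*Proof of Lemma 2.4.* Constants may depend on $\delta$, but not on $N$ or $K_0$. Put
$$k(z)=a_N\operatorname{sinc}^{2N}\!\Big(\frac{\delta z}{4N}\Big),$$
where $a_N$ makes the integral over $\mathbf R$ equal to $1$. The power of sinc is at least $1/2$ on $[-1/\delta,1/\delta]$, so $a_N\le C$. The function $k$ has exponential type $\delta/2$, and
$$|k(z)|\le Ce^{\delta|\operatorname{Im}z|/2}\Big(\frac{4N}{\delta|z|}\Big)^{2N}.\tag{A.2}$$
By shifting the contour, $\int k(z-t)\,dt=1$ for all complex $z$.

Let $I'$ be the $(K_0N/2)$-neighbourhood of $I$, and put $\chi(z)=\int_{I'}k(z-t)\,dt$. Then $0\le\chi\le1$ on $\mathbf R$, and $\chi$ has spectrum in $[-\delta/2,\delta/2]$.

Put $y=c_0N/\delta$ and suppose $K_0\ge4/\delta$. Let $\Omega_1$ and $\Omega_2$ be the unions of the closed discs of radius $y$ about the atoms inside and outside $I$, respectively. These two sets are disjoint. The real part of a point of $\Omega_1$ is at distance at least $K_0N/4$ from $\mathbf R\setminus I'$, and that of a point of $\Omega_2$ is at least as far from $I'$. By eqn (A.2), both $|1-\chi|$ on $\Omega_1$ and $|\chi|$ on $\Omega_2$ are at most
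$$Ce^NK_0\Big(\frac{16}{\delta K_0}\Big)^{2N}.\tag{A.3}$$

Now let $\|w\|_1\le1$, with spectrum in $[-\delta/2,\delta/2]$. Then $|w|\le C^N$ on $\Omega_1\cup\Omega_2$. Define $v=(1-\chi)w$ near $\Omega_1$ and $v=-\chi w$ near $\Omega_2$. We have
$$\int w\,d\nu_I=\int\chi w\,d\nu+\int v\,d\nu.$$
The first term on the right is at most $|\nu|_\delta$ in absolute value. By Lemma 2.3 with $m=N$, the second is at most $C^N|\nu|_\delta$ times the quantity (A.3). If $K_0$ is large enough, this is at most $|\nu|_\delta$ for every $N\ge1$. □
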